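\documentclass[a4paper,DIV=11,abstracton]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithmic}
\usepackage[section]{algorithm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\capa}{cap}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
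\newtheorem{remark}[theorem]{Remark}

\title{Reaction Coordinates of Logarithmic Dimension for Reversible Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many reaction coordinates are needed to preserve the slow kinetics of a smooth, elliptic, reversible diffusion on a closed manifold. Let $Z$ be the trace of the transfer operator at a lag time $\tau$. For a metastable system at an intermediate lag time, $Z$ is essentially the number $m$ of metastable states. We prove that there are $O(\varepsilon^{-1}\log 2Z)$ smooth coordinates whose effective dynamics reproduces every relaxation rate below $c\varepsilon^2/\tau$ with relative error $\varepsilon$. Likewise, $O(\varepsilon^{-1}\log m)$ coordinates preserve the transition rates across all bipartitions of $m$ given smooth core sets. The constants are universal, and no low-dimensional transition manifold is assumed. For large $m$ and $m^{-1/4}\le\varepsilon\le c$, the order $\varepsilon^{-1}\log m$ is optimal in both settings. The proofs combine a randomized sparse rounding of transition probabilities with an entropy bound on their Fisher information. The results concern the existence of the coordinates, not the cost of learning them.
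\end{abstract}

\section{Introduction}

The long-term behavior of a molecular system is usually described by a few observables, called \emph{reaction coordinates} (RCs). Averaging the generator over the level sets of an RC gives a Markov process on the reduced space, the \emph{effective dynamics}~\cite{LL10}. The reduction is successful if this process has the same slow relaxation rates and transition rates as the full system. These rates can differ by many orders of magnitude, so it is their relative error that matters.

The \emph{transition manifold} framework of Bittracher et al.~\cite{BKKBDS18} gives a geometric reason why good RCs can exist. If the transition densities $p^\tau_x$ lie near an $r$-dimensional manifold in function space, then $r$ coordinates approximately parametrize the dominant eigenfunctions. Bittracher, Klus, Hamzi, Koltai and Sch\"utte~\cite{BKHKS} learn this manifold through a kernel embedding and analyze the distortion of the embedding. They motivate the method by the observation that the natural dimension of an RC can be far below the number $m$ of metastable states. Their theory takes this low dimension as a hypothesis, as does its extension to lumpable systems~\cite{BMKS21}.

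Without such a hypothesis, the guarantees we are aware of spend one coordinate per slow process. One committor function preserves the rate between two sets~\cite{LVE14,ZHS16}. The $m-1$ nontrivial dominant eigenfunctions, or equivalent membership functions, preserve the dominant eigenvalues~\cite{ZHS16,SDWS26}. For a given RC, the relative eigenvalue error is controlled by how well functions of the RC approximate the eigenfunctions in the energy norm~\cite{NKBC21}; see~\cite{ZS24} for related estimates in discrete time. These estimates do not say how small the dimension can be.

The goal of this article is to show that a logarithmic dimension always suffices. The result resembles the Johnson--Lindenstrauss lemma~\cite{JL84}, with rates in place of distances. Unlike the map in that lemma, our reduction is nonlinear, and it preserves a quadratic form on a whole $(m-1)$-dimensional space. Our contributions are the following.
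\begin{enumerate}[topsep=0.5ex,itemsep=0ex]
\item For every smooth reversible diffusion on a closed manifold, $O(\varepsilon^{-1}\log 2Z(\tau))$ coordinates reproduce all relaxation rates below $c\varepsilon^2/\tau$ with relative error $\varepsilon$. Here $Z(\tau)$ is the trace of the transfer operator (Theorem~\ref{thm:main}).
\item For any $m$ smooth core sets, $O(\varepsilon^{-1}\log m)$ coordinates reproduce the rates across all their bipartitions. No separation of time scales is needed (Theorem~\ref{thm:cores}).
\item For large $m$ and $m^{-1/4}\le\varepsilon\le c$, both bounds have the optimal order, even for Langevin systems with an arbitrarily large spectral gap (Theorem~\ref{thm:lower}).
\item Given the committors of $m\ge3$ core sets and $1/m\le\varepsilon\le1$, an explicit random RC of class $H^1$ and dimension $O(\varepsilon^{-1}\log^3m)$ achieves the accuracy of item~2. Its linear embedding step has distortion at most two (Theorem~\ref{thm:explicit}).
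\end{enumerate}
Section~\ref{sec:setting} defines the quality measures and states the main results. Section~\ref{sec:rounding} shows how to compress a field of probability vectors at a cost governed by its Fisher information. Section~\ref{sec:information} bounds this cost and proves the upper bounds. The lower bound is proved in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} lists open questions.

\section{Reaction coordinates and their effective dynamics}
\label{sec:setting}

Throughout, $\X$ is a compact connected Riemannian manifold without boundary, and $\rho$ is a probability measure with a smooth positive density, also denoted by $\rho$. The process $X_t$ has generator and Dirichlet form
\[
\cL=\Delta+\nabla\log\rho\cdot\nabla,\qquad \cE(f)=\int|\nabla f|^2\,d\rho .
\]
Every smooth, elliptic, reversible diffusion on $\X$ has this form for a suitable metric. An example is overdamped Langevin dynamics in a periodic box. Unless stated otherwise, integrals and the norm $\|\cdot\|$ refer to $\rho$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

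Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $-\cL$, the \emph{relaxation rates}, with orthonormal eigenfunctions $\varphi_j$. The transfer operator is $\cT^t=e^{t\cL}$, and
\[
Z(\tau):=\tr\cT^\tau=\sum_{j\ge0}e^{-\lambda_j\tau}
\]
is the effective number of modes that survive the lag time $\tau$.

\subsection{Two measures for the quality of a reaction coordinate}

For a smooth map $\xi\colon\X\to\R^r$, let $\Pi_\xi$ be the conditional expectation given $\xi$. Let $\V_\xi$ be the closure of $\{g\circ\xi\mid g\in C^\infty(\R^r)\}$ in the Sobolev space $H^1=H^1(\X)$.

\begin{definition}
The \emph{effective generator} $\cL_\xi$ is the nonpositive self-adjoint operator on the range of $\Pi_\xi$ associated with the restriction of $\cE$ to $\V_\xi$. We write $\cT^t_\xi=e^{t\cL_\xi}\Pi_\xi$. The eigenvalues of $-\cL_\xi$ are denoted by $\lambda^\xi_j$, with $\lambda_j^\xi=\infty$ if $\dim\V_\xi\le j$.
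\end{definition}

On smooth functions of $\xi$ we have $\cL_\xi=\Pi_\xi\cL$. This is therefore the effective dynamics of~\cite{LL10,ZHS16,NKBC21}, in a form that needs no rank condition on $D\xi$. The min--max principle gives $\lambda_j^\xi\ge\lambda_j$, and our first quality measure is the ratio $\lambda_j^\xi/\lambda_j$.

The second measure refers to \emph{core sets} $A_1,\dots,A_m$, $m\ge2$. These are pairwise disjoint closures of nonempty open sets with smooth boundary. The \emph{committor} $\chi_i(x)$ is the probability that $A_i$ is the first core set reached from $x$. The map $\chi=(\chi_1,\dots,\chi_m)$ is Lipschitz on $\X$. On $D=\X\setminus\bigcup_iA_i$ it is smooth up to the boundary and satisfies $\cL\chi=0$.

\begin{definition}
For $a\in\R^m$, the \emph{capacity} and the \emph{effective capacity} are
\begin{align*}
\capa(a)&=\min\{\cE(f)\mid f\in H^1,\ f=a_i\text{ on }A_i\text{ for all }i\}=\cE(a\cdot\chi),\\
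\capa_\xi(a)&=\inf\{\cE(f)\mid f\in\V_\xi,\ f=a_i\text{ on }A_i\text{ for all }i\}.
\end{align*}
\end{definition}

For $a\in\{0,1\}^m$, the capacity is the rate of reactive trajectories between the two groups of core sets~\cite{EVE06}. If $\xi$ maps the core sets to distinct points, then $\capa_\xi$ is the same quantity for the effective dynamics. Every admissible $f$ satisfies
\begin{equation}\label{eq:pythagoras}
\cE(f)=\capa(a)+\cE(f-a\cdot\chi).
\end{equation}
Hence $\capa_\xi\ge\capa$, and the difference is the energy error of the effective committors.

\subsection{Main results}

\begin{theorem}[Relaxation rates]\label{thm:main}
Let $\tau>0$, $r\ge5$ and $0<\delta\le c$, and put
\[
\varepsilon=\delta+\frac{\log 2Z(\tau)}{r}.
\]
There is a smooth $\xi\colon\X\to\R^r$ with the following properties.
\begin{enumerate}[label=(\roman*),topsep=0.5ex,itemsep=0ex]
\item $\lambda_j\le\lambda_j^\xi\le(1+C\varepsilon)\lambda_j$ for every $j$ with $\lambda_j\le\delta^2/\tau$.
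\item For every $f$ in the span of the corresponding eigenfunctions there is a smooth $g$ with $\cE(f-g\circ\xi)\le C\varepsilon\,\cE(f)$ and $\|f-g\circ\xi\|\le C\delta\|f\|$.
\item $\|\cT^t-\cT^t_\xi\|_{L^2(\rho)\to L^2(\rho)}\le C\varepsilon$ for all $t\ge\tau/\delta^2$.
\end{enumerate}
\end{theorem}

Balancing the two terms in $\varepsilon$ gives the following statement for metastable systems.

\begin{corollary}\label{cor:metastable}
Let $m\ge2$ and $0<\varepsilon\le1$. Assume that some lag time satisfies $Z(\tau)\le2m$ and $\lambda_{m-1}\tau\le c\varepsilon^2$. Then a smooth RC of dimension at most $C\varepsilon^{-1}\log m$ satisfies $\lambda_j\le\lambda_j^\xi\le(1+\varepsilon)\lambda_j$ for all $j<m$.
\end{corollary}

\begin{example}
The metastability assumption of~\cite[Section~3.2.3]{BKHKS} gives
$p^\tau_x\le(1-\delta^*)^{-1}\sum_{i=1}^mc_i(x)\,p^\tau_{A_i}$,
with probability densities $p^\tau_{A_i}$, weights $c_i(x)\in[0,1]$ and small $\delta^*$. Under this assumption, $Z(\tau)=\int p^\tau_x(x)\,dx\le m/(1-\delta^*)$.

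In general, $Z(2\tau)=\int\|p^\tau_x\|^2_{L^2_{1/\rho}}\,d\rho(x)$. Thus the dimension of the RC is controlled by the logarithm of the mean squared \emph{radius} of the set $\{p_x^\tau\mid x\in\X\}$. This set need not be close to a low-dimensional manifold.
\end{example}

\begin{theorem}[Transition rates]\label{thm:cores}
For any core sets $A_1,\dots,A_m$ and any $r\ge5$, there is a smooth $\xi\colon\X\to\R^r$, constant on each core set, such that
\[
\capa(a)\le\capa_\xi(a)\le\Big(1+\frac{C\log m}{r}\Big)\capa(a)\qquad\text{for all }a\in\R^m .
\]
\end{theorem}

In particular, five coordinates reproduce all capacities up to a factor $O(\log m)$.

\begin{theorem}[Optimality]\label{thm:lower}
Let $m\ge C$, $1\le r\le m^{1/3}$ and $\eta>0$. There are an overdamped Langevin system with a smooth potential on a flat torus, a lag time with $Z(\tau)\le m+\eta$ and $\lambda_{m-1}\tau\le\eta$, and $m$ core sets, with the following property. For every smooth $\xi\colon\X\to\R^r$, both
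\[
\max_{1\le j<m}\frac{\lambda_j^\xi}{\lambda_j}
\qquad\text{and}\qquad
\sup_{\capa(a)>0}\frac{\capa_\xi(a)}{\capa(a)}
\]
are at least $1+c\min\{1,(\log m)/r\}$.
\end{theorem}

For large $m$ and $\varepsilon\ge m^{-1/4}$ we have $\varepsilon^{-1}\log m\le m^{1/3}$. Hence, for $m^{-1/4}\le\varepsilon\le c$, the worst-case dimension in Corollary~\ref{cor:metastable} and Theorem~\ref{thm:cores} is of order exactly $\varepsilon^{-1}\log m$.

\begin{remark}
Our RCs approximate eigenfunctions in $L^2$ and in energy. We do not claim the uniform approximation used in~\cite{BKKBDS18,BKHKS}. We also give no bound on the derivatives of $\xi$, which may oscillate on fine scales. Theorem~\ref{thm:lower} allows arbitrary oscillations, so they do not make the problem trivial.
\end{remark}

\section{Sparse rounding of probability vectors}
\label{sec:rounding}

Let $\cY$ be a finite set and $k\ge3$. Let $\Sigma_k\subset\R^\cY$ be the set of probability vectors with at most $k$ nonzero entries. This set is $(k-1)$-dimensional, whatever the size of $\cY$. We first round a field of probability vectors into $\Sigma_k$ and then embed $\Sigma_k$ into $\R^{2k-1}$.

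\subsection{The rounding map}

For each $y\in\cY$, let $\pi_{y,1}<\pi_{y,2}<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, independently for different $y$. For weights $v\in[0,\infty)^\cY\setminus\{0\}$, sort the arrival times $\pi_{y,j}/v_y$ as $T_1\le T_2\le\cdots$. Let $Y_l$ be the label $y$ of the $l$-th arrival. With the unit vectors $\mathbf e_y$, define
\begin{equation}\label{eq:rounding}
\omega_l=1-\frac{T_l}{T_{k+1}},\qquad
\Omega=\sum_{l=1}^k\omega_l,\qquad
\Phi(v)=\frac1\Omega\sum_{l=1}^k\omega_l\,\mathbf e_{Y_l}\in\Sigma_k .
\end{equation}
The same Poisson points are used for all $v$.

The first label $Y_1$ is the correlated sample of Kleinberg and Tardos~\cite{KT02}, in the Poisson form of Li and El Gamal~\cite{LEG18}. The weights $\omega_l$ replace its jumps by a map of finite energy. Related ideas are the random partitions of unity of Lee and Naor~\cite{LN05} and the averaged singular projections of Hardt and Lin~\cite{HL87}.

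For fixed $v$, the labels are i.i.d.\ with law $v/|v|_1$ and independent of the arrival times. Hence $\E\,\Phi(v)=v/|v|_1$. The $\omega_l$ are order statistics of $k$ independent uniform variables on $[0,1]$. All expressions below are symmetric in $l\le k$, so we may treat the $\omega_l$ as independent and uniform. In particular,
\begin{equation}\label{eq:density}
\Omega\text{ has density at most }\frac{z^{k-1}}{(k-1)!},
\qquad\text{and}\qquad \E\,\Omega^{-p}<\infty\ \text{ for }0\le p<3 .
\end{equation}

Now let $v\colon\X\to[0,\infty)^\cY\setminus\{0\}$ be Lipschitz, and fix a point $x$ of differentiability. For $b\in\R^\cY$ and any $\beta\in\R$, put
\[
S_l=\nabla\log v_{Y_l}(x),\qquad B_l=b_{Y_l}-\beta,\qquad \bar B=\frac1\Omega\sum_{l\le k}\omega_lB_l .
\]
Almost surely there are no ties at $x$, and $\nabla\log T_l=-S_l$. Differentiating~\eqref{eq:rounding} gives
\begin{equation}\label{eq:gradient}
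\nabla\big(b\cdot\Phi(v)\big)=\frac1\Omega\sum_{l=1}^k(1-\omega_l)(S_l-S_{k+1})(B_l-\bar B),
\end{equation}
and therefore
\begin{equation}\label{eq:crude}
\big|\nabla\big(b\cdot\Phi(v)\big)\big|\le\frac{4k}{\Omega}\,\max_{l\le k+1}|S_l|\,\max_{l\le k}|B_l| .
\end{equation}

\begin{lemma}\label{lem:rounding}
\begin{enumerate}[label=(\roman*),topsep=0.5ex,itemsep=0ex]
\item If $\E|S_1|^2$ is essentially bounded in $x$, then $\Phi(v)\in H^1$ almost surely, its gradient is given by~\eqref{eq:gradient}, and $\E\|\Phi(v)\|^2_{H^1}<\infty$.
\item If $|v|_1\equiv1$ and $\beta=b\cdot v(x)$, then at the point $x$
\[
\E\big|\nabla\big(b\cdot\Phi(v)\big)-\nabla(b\cdot v)\big|^2\le\frac Ck\big(\E|S_1|^4\;\E B_1^4\big)^{1/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

\subsection{Whitney embedding of the rounded vectors}

\begin{lemma}\label{lem:whitney}
Let $r\ge2k-1$, and let $F\in H^1(\X;\R^\cY)$ take values in $\Sigma_k$. Then $F$ is an $H^1$-limit of maps $G\circ\xi$ with smooth $\xi\colon\X\to\R^r$ and smooth $G\colon\R^r\to\R^\cY$. If $F$ is constant on each of some given core sets, then $\xi$ can be chosen constant on each of them.
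\end{lemma}
\begin{proof}
Choose distinct reals $s_y$ and define a linear map by $J\mathbf e_y=(s_y,s_y^2,\dots,s_y^r)$. A difference of two points of $\Sigma_k$ has sum zero and at most $2k$ nonzero entries. Such vectors form finitely many subspaces, and $J$ is injective on each by the Vandermonde determinant. Thus $J$ is bi-Lipschitz on $\Sigma_k$. Its inverse extends to a Lipschitz map $G_0$ on $\R^r$, and $F=G_0\circ JF$.

Let $G_n$ be mollifications of $G_0$. The maps $G_n\circ JF$ are bounded in $H^1$ and converge uniformly to $F$, so they converge weakly in $H^1$. By Mazur's lemma, a finite convex combination $G$ of the $G_n$ makes $G\circ JF$ arbitrarily close to $F$ in $H^1$.

Since $G$ is smooth with bounded derivative, composition with $G$ is continuous on $H^1$. It remains to approximate $JF$ in $H^1$ by a smooth $\xi$. If $F$ is constant on the core sets, then $JF$ is the sum of a smooth map with the same constant values and an element of $H^1_0(D)$. Approximate the latter by maps in $C^\infty_c(D)$.
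\end{proof}

For a field $w=(w_1,\dots,w_N)$ of probability vectors and $a\in\R^N$, define the functions
\[
I_w=\sum_i\frac{|\nabla w_i|^2}{w_i},\qquad \Var_w(a)=\sum_iw_i\,(a_i-a\cdot w)^2 .
\]
The first is the trace of the Fisher information of the family $x\mapsto w(x)$.

\begin{proposition}[Compression]\label{prop:compression}
Let $w$ be a Lipschitz field of probability vectors with positive entries. Let $r\ge5$ and $\zeta>0$. There are smooth maps $\xi\colon\X\to\R^r$ and $G\colon\R^r\to\R^N$ with $\|G\circ\xi-w\|\le\zeta$ and
\[
\cE\big(a\cdot(G\circ\xi-w)\big)\le\frac Cr\int I_w\Var_w(a)+\zeta|a|^2\qquad\text{for all }a\in\R^N .
\]
If $w$ is constant on each of some given core sets, then so is $\xi$.
\end{proposition}
\begin{proof}
We round the law of a burst of $M$ samples from $w(x)$ and let $M\to\infty$. Let $\cY\subset\R^N$ be the set of relative frequency vectors of $M$ draws, and let $v(x)$ be the multinomial law on $\cY$ with parameter $w(x)$. With $k=\lfloor(r+1)/2\rfloor\ge3$, put
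\[
\Psi_M=\sum_{y\in\cY}\Phi_y(v)\,y .
\]
Jensen's inequality gives $\E|\Psi_M-w|^2\le\E|Y_1-w|^2\le1/M$.

\emph{The mean error.} Fix $a$, and take $b_y=a\cdot y$ and $\beta=a\cdot w(x)$. Then $b\cdot v=a\cdot w$. The score $S_1$ is a sum of $M$ centered i.i.d.\ vectors with second moment $I_w$. The variable $B_1$ is an average of $M$ centered i.i.d.\ variables with variance $\Var_w(a)$. The summands are bounded uniformly in $x$. Hence
\[
\E|S_1|^4\le3M^2I_w^2+O(M),\qquad \E B_1^4\le3M^{-2}\Var_w(a)^2+O(M^{-3}|a|^4),
\]
and $\E|S_1|^5\,\E|B_1|^5=O(|a|^5)$. Put $e_M=|\nabla(a\cdot(\Psi_M-w))|^2$. By Lemma~\ref{lem:rounding}, $\Phi(v)\in H^1$ almost surely, and
\begin{equation}\label{eq:mean}
\E\,e_M\le\frac Cr\,I_w\Var_w(a)+o(1)|a|^2
\end{equation}
uniformly in $x$ and $a$. By~\eqref{eq:density} and~\eqref{eq:crude}, $\E\,e_M^{5/4}$ is bounded uniformly in $x$ and $M$.

\emph{Concentration.} We claim that $\int(e_M-\E\,e_M)\to0$ in probability. By the last moment bound, it suffices to prove this for $\min\{e_M,R\}$ with fixed $R$.

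Let $x,x'$ be points of differentiability with $w(x)\ne w(x')$, and take disjoint balls around these two vectors. With probability tending to one, the first $k+1$ labels at $x$ lie in the first ball. On this event, $e_M(x)$ is unchanged if we discard the Poisson processes of all labels outside that ball. The same holds for $x'$ and the second ball. The two modified values are independent. Thus the covariance of $\min\{e_M(x),R\}$ and $\min\{e_M(x'),R\}$ tends to zero.

On each level set of $w$ we have $\nabla w=0$, and hence $e_M=0$, almost everywhere. So the pairs with $w(x)=w(x')$ contribute nothing. By dominated convergence, the variance of $\int\min\{e_M,R\}$ tends to zero. This proves the claim.

\emph{Choice of a realization.} The quantity $\int(e_M-\E\,e_M)$ is a quadratic form in $a$. By polarization, its matrix tends to zero in probability. For large $M$ there is therefore one realization for which $\Psi_M$ satisfies both required bounds, for all $a$, with $\zeta/2$ in place of $\zeta$. Apply Lemma~\ref{lem:whitney} to $F=\Phi(v)$ and compose with the linear map $\mathbf e_y\mapsto y$.
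\end{proof}

\section{Bounding the Fisher information}
\label{sec:information}

It remains to bound $\int I_w\Var_w(a)$. For hitting probabilities, $I_w$ is the rate at which entropy is lost along the process, and $2|\nabla(a\cdot w)|^2$ is the rate at which variance is lost. Reversibility lets us exchange the two roles. This use of Green's formula is familiar from Uchiyama's lemma in harmonic analysis.

\subsection{Committor functions}

\begin{lemma}\label{lem:green}
Let $\psi$ be smooth and concave on $[0,1]$. Let $L_\psi$ be the oscillation of $\sum_i\psi(p_i)$ over the probability vectors $p\in\R^m$. Then
\[
\int\sum_i|\psi''(\chi_i)|\,|\nabla\chi_i|^2\,\Var_\chi(a)\le2L_\psi\capa(a).
\]
\end{lemma}
\begin{proof}
Let $u=a\cdot\chi$ and $H=\sum_i\psi(\chi_i)-\psi(1)-(m-1)\psi(0)$. Both $H$ and $\Var_\chi(a)=\sum_ia_i^2\chi_i-u^2$ vanish on the core sets. In $D$ we have
\[
-\cL H=\sum_i|\psi''(\chi_i)|\,|\nabla\chi_i|^2,\qquad -\cL\Var_\chi(a)=2|\nabla u|^2 .
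\]
By Green's formula, the integral in question equals $2\int H|\nabla u|^2$. Finally, $H\le L_\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cores}]
Let $w=(1-\eta)\chi+\eta/m$, where $\eta\downarrow0$. Choose $\psi$ so that $\sum_i\psi(\chi_i)$ is the Shannon entropy of $w$. Lemma~\ref{lem:green} then gives $\int I_w\Var_\chi(a)\le2\log m\,\capa(a)$.

We have $\Var_w(a)\le\Var_\chi(a)+4\eta|a|^2$. Moreover, $\eta I_w\le m\sum_i|\nabla\chi_i|^2$ and $\eta I_w\to0$ almost everywhere. Hence
\[
\int I_w\Var_w(a)\le2\log m\,\capa(a)+o(1)|a|^2 .
\]
Apply Proposition~\ref{prop:compression} with $\zeta=\eta$, and let $F=G\circ\xi$. These maps are bounded in $H^1$ and constant on each core set. The matrix $\Gamma$ with entries $\Gamma_{ij}=F_j|_{A_i}$ tends to the identity. The function $f=(\Gamma^{-1}a)\cdot F\in\V_\xi$ equals $a_i$ on $A_i$. Since $w\to\chi$ in $H^1$,
\[
\cE(f-a\cdot\chi)\le\frac{C\log m}{r}\capa(a)+o(1)|a|^2 .
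\]
Adding a constant to $a$ changes neither capacity, so we may assume $\sum_ia_i=0$. On this subspace $\capa$ is positive definite, and the last term is absorbed for small $\eta$. Now use~\eqref{eq:pythagoras}.
\end{proof}

\subsection{Systems without given core sets}

A general system comes with no core sets. Instead, we stop the process at a position-dependent rate and record one of finitely many labels. Let $\kappa_1,\dots,\kappa_N\ge0$ be Lipschitz functions, none identically zero. Put
\begin{equation}\label{eq:stopped}
\kappa=\sum_i\kappa_i,\qquad w_i=(\kappa-\cL)^{-1}\kappa_i .
\end{equation}
Then $w_i(x)$ is the probability of being stopped with label $i$ after starting at $x$. By elliptic regularity and the strong maximum principle, $w_i$ is $C^2$ and positive. Also $\sum_iw_i=1$.

\begin{lemma}\label{lem:entropy}
Assume that $\kappa_i\le K\nu_i\kappa$ for all $i$, where $\nu$ is a probability vector. Then for all $a\in\R^N$ and $f\in H^1$,
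\[
\int I_w\Var_w(a)\le2\log K\,\Big(\cE(f)+\sum_i\int\kappa_i(a_i-f)^2\Big).
\]
\end{lemma}
\begin{proof}
The maximum principle gives $w_i\le K\nu_i$. So the relative entropy $H=\sum_iw_i\log(w_i/\nu_i)$ lies in $[0,\log K]$. Since $\cL w_i=\kappa w_i-\kappa_i$,
\[
\cL H=I_w+\kappa H-\sum_i\kappa_i\log\frac{w_i}{\nu_i},
\qquad\text{and thus}\qquad
I_w\le(\kappa-\cL)(\log K-H).
\]
With $u=a\cdot w$, the same equations give
\[
(\kappa-\cL)\Var_w(a)=2|\nabla u|^2+\sum_i\kappa_i(a_i-u)^2\ge0 .
\]
The operator $\kappa-\cL$ is symmetric, so
\[
\int I_w\Var_w(a)\le\int(\log K-H)\,(\kappa-\cL)\Var_w(a)
\le2\log K\,\Big(\cE(u)+\sum_i\int\kappa_i(a_i-u)^2\Big).
\]
Finally, $u$ minimizes the expression in parentheses, because it solves the Euler--Lagrange equation $(\kappa-\cL)u=\sum_i\kappa_ia_i$.
\end{proof}

We now construct the stopping rates by truncating the transition densities. Let $U$ be the finite-dimensional span of the $\varphi_j$ with $\lambda_j\le1/\tau$.

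\begin{lemma}\label{lem:stopping}
For $0<\delta\le1$ there are rates $\kappa_i$ as above and a linear map $U\to\R^N$, $f\mapsto a(f)$, such that
\begin{enumerate}[label=(\roman*),topsep=0.5ex,itemsep=0ex]
\item the assumption of Lemma~\ref{lem:entropy} holds with $K=6Z(\tau)$;
\item $\|g\|^2\le\frac{8\tau}{\delta}\big(\cE(g)+\int\kappa g^2\big)$ for all $g\in H^1$;
\item $\sum_i\int\kappa_i(a_i(f)-f)^2\le3\delta\,\cE(f)$ for all $f\in U$.
\end{enumerate}
\end{lemma}
\begin{proof}
The kernel $q(x,y)=p^\tau_x(y)/\rho(y)$ is smooth, positive, symmetric and positive semidefinite. It satisfies $\int q(y,y)\,d\rho(y)=Z(\tau)$ and
\begin{equation}\label{eq:jump}
\iint\big(g(x)-g(y)\big)^2q(x,y)=2\langle g,g-\cT^\tau g\rangle\le2\tau\,\cE(g).
\end{equation}
Define
\[
\tilde q(x,y)=\min\{q(x,y),q(y,y)\},\qquad
b(x)=\int\tilde q(x,y)\,d\rho(y),\qquad
\kappa=\frac\delta\tau\Big(b-\frac16\Big)_+ .
\]
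Positive semidefiniteness gives $q(x,y)\le\max\{q(x,x),q(y,y)\}$. Hence $q(x,y)\le\tilde q(x,y)+\tilde q(y,x)$. Multiply this by $g(x)^2$ and integrate. In the second term, use $g(x)^2\le2g(y)^2+2(g(x)-g(y))^2$ and~\eqref{eq:jump}. The result is
\[
\|g\|^2\le3\int b\,g^2+4\tau\cE(g)\le\frac12\|g\|^2+\frac{3\tau}\delta\int\kappa g^2+4\tau\cE(g).
\]
This proves (ii). The choice $g=1$ shows that $\kappa\not\equiv0$.

Partition $\X$ into cells $Q_1,\dots,Q_N$ of positive measure and small diameter, and pick $y_i\in Q_i$. Put
\[
\kappa_i(x)=\frac{\kappa(x)}{b(x)}\int_{Q_i}\tilde q(x,y)\,d\rho(y),\qquad
\nu_i=\frac1{Z(\tau)}\int_{Q_i}q(y,y)\,d\rho(y),\qquad a_i(f)=f(y_i).
\]
The $\kappa_i$ are Lipschitz, sum to $\kappa$, and are positive wherever $\kappa$ is. At such points $b>1/6$, which gives (i).

Since $\kappa_i(x)\le\frac\delta\tau\int_{Q_i}q(x,y)\,d\rho(y)$, estimate~\eqref{eq:jump} bounds the left-hand side of (iii) by
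\[
\frac\delta\tau\Big(\sqrt{2\tau\cE(f)}+\|\nabla f\|_\infty\max_i\operatorname{diam}Q_i\Big)^2 .
\]
On $U$, the seminorm $\|\nabla f\|_\infty$ is at most a fixed multiple of $\cE(f)^{1/2}$. So (iii) holds if the cells are small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the rates of Lemma~\ref{lem:stopping} and define $w$ by~\eqref{eq:stopped}. For $f\in U$, the error $e=f-a(f)\cdot w$ solves
\[
(\kappa-\cL)e=-\cL f+\sum_i\kappa_i\big(f-a_i(f)\big).
\]
Test this equation with $e$, and apply the Cauchy--Schwarz inequality with parts (ii) and (iii) of the lemma. This gives
\[
\frac{\delta}{8\tau}\|e\|^2\le\cE(e)+\int\kappa e^2\le\frac{16\tau}\delta\|\cL f\|^2+6\delta\,\cE(f).
\]
By Lemma~\ref{lem:entropy}, we also have $\int I_w\Var_w(a(f))\le8\log(6Z(\tau))\,\cE(f)$.

Take $\xi$ and $G$ from Proposition~\ref{prop:compression}. Define a linear map $\cA\colon U\to\V_\xi$ by $\cA1=1$ and by $\cA f=a(f)\cdot(G\circ\xi)$ for $f$ of mean zero. For such $f$, the quantity $|a(f)|^2$ is at most a fixed multiple of $\cE(f)$. Thus, for small enough $\zeta$ and all $f\in U$,
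\begin{equation}\label{eq:approximation}
\cE(f-\cA f)\le C\Big(\varepsilon\,\cE(f)+\frac\tau\delta\|\cL f\|^2\Big),\qquad
\|f-\cA f\|^2\le C\Big(\tau\cE(f)+\frac{\tau^2}{\delta^2}\|\cL f\|^2\Big).
\end{equation}

\emph{Part (ii).} Here $\|\cL f\|^2\le\frac{\delta^2}\tau\cE(f)$ and $\cE(f)\le\frac{\delta^2}\tau\|f\|^2$. So the claim follows from~\eqref{eq:approximation} with $g\circ\xi=\cA f$. Let $C_1$ be the constant obtained.

\emph{Part (i).} Let $j\ge1$. Suppose first that $C_1\varepsilon\ge1/2$. On the span of $\varphi_0,\dots,\varphi_j$ we then have $\cE(\cA f)\le6C_1\varepsilon\,\cE(f)$. Since $\delta\le c$, we also have $\|\cA f\|\ge\|f\|/2$. The min--max principle gives the claim.

For $C_1\varepsilon<1/2$ we use a standard Rayleigh--Ritz estimate (cf.~\cite{KO06,NKBC21}). Equip the mean-zero functions in $H^1$ with the inner product $\cE$. Let $P$ and $P_j$ be the orthogonal projections onto the mean-zero part of $\V_\xi$ and onto the span of $\varphi_1,\dots,\varphi_j$. Then
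\[
P(-\cL)^{-1}P\succeq\lambda_j^{-1}PP_jP .
\]
The $j$-th largest eigenvalue on the left is $1/\lambda_j^\xi$. The operator $PP_jP$ has the same nonzero eigenvalues as $P_jPP_j$, and $P_jPP_j\succeq(1-C_1\varepsilon)P_j$ by (ii). Hence $\lambda_j^\xi\le\lambda_j/(1-C_1\varepsilon)$.

\emph{Part (iii).} Let $s=1/t\le\delta^2/\tau$, and put $R=s(s-\cL)^{-1}$ and $R_\xi=s(s-\cL_\xi)^{-1}\Pi_\xi$. Let $\|g\|=1$ and $f=Rg/s$. Then $R_\xi g/s$ is the orthogonal projection of $f$ onto $\V_\xi$ for the form $\cE_s=\cE+s\|\cdot\|^2$. Therefore
\[
\langle g,(R-R_\xi)g\rangle=s\min_{\tilde f\in\V_\xi}\cE_s(f-\tilde f).
\]
Let $f'$ be the component of $f$ in $U$. The spectral theorem gives $\cE_s(f-f')\le\tau$, $\cE(f')\le1/s$ and $\|\cL f'\|\le1$. With $\tilde f=\cA f'$, estimate~\eqref{eq:approximation} yields
\[
\|R-R_\xi\|\le C\big(\varepsilon+s\tau/\delta+s\tau+s^2\tau^2/\delta^2\big)\le C\varepsilon .
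\]
Choose $F\in C_c^\infty(\R)$ with $F(z)=e^{1-1/z}$ on $(0,1]$. Then $F(R)=\cT^t$ and $F(R_\xi)=\cT^t_\xi$. Fourier inversion and the bound $\|e^{i\theta R}-e^{i\theta R_\xi}\|\le|\theta|\,\|R-R_\xi\|$ complete the proof.
\end{proof}

\subsection{An explicit construction with a well-conditioned embedding}

Proposition~\ref{prop:compression} uses an unspecified burst size and a linear embedding whose distortion is not controlled. The second issue is the one raised for Whitney embeddings in~\cite{BKHKS}. For core sets, Algorithm~\ref{algo} avoids both at the price of two more logarithms. In it, $C_0$ is a sufficiently large universal constant.

\begin{algorithm}
\caption{Reaction coordinate from sparse roundings of the committors.}
\label{algo}
\begin{algorithmic}[1]
\REQUIRE Committors $\chi_1,\dots,\chi_m$ and a tolerance $\varepsilon$.
\STATE Set $v_i=(\sqrt{\chi_i}-m^{-2})_+^2$ for $i=1,\dots,m$.
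\STATE Draw $s=\lceil C_0\varepsilon^{-1}\log^2m\rceil$ independent copies $\Phi_1,\dots,\Phi_s$ of the map~\eqref{eq:rounding}, with $k=3$ and $\cY=\{1,\dots,m\}$.
\STATE Draw a standard Gaussian matrix $J$ with $\lceil C_0\log m\rceil$ rows and $m$ columns.
\ENSURE $\xi=\big(J\Phi_1(v),\dots,J\Phi_s(v)\big)$, of dimension $O(\varepsilon^{-1}\log^3m)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:explicit}
Let $m\ge3$ and $1/m\le\varepsilon\le1$. With probability at least $1-1/m$, the output of Algorithm~\ref{algo} belongs to $H^1$ and has the following properties.
\begin{enumerate}[label=(\roman*),topsep=0.5ex,itemsep=0ex]
\item The embedding $J$ has Euclidean distortion at most $2$ on $\Sigma_3$.
\item For every $a\in\R^m$ there is a Lipschitz function $g$ with $g\circ\xi=a_i$ on $A_i$ for all $i$ and $\cE(g\circ\xi)\le(1+C\varepsilon)\capa(a)$.
\end{enumerate}
\end{theorem}
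\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

\section{A metastable system that needs many coordinates}
\label{sec:example}

We now prove Theorem~\ref{thm:lower}. The system has $m$ deep wells that communicate through a common hub. The preferred well depends weakly on each of many hub coordinates. Put
\[
\ell=100\max\{r,\lceil\log m\rceil\},\qquad \gamma=\frac{\log m}{8\ell},\qquad \sigma=m^{-3/8}.
\]
Then $c\min\{1,(\log m)/r\}\le\gamma\le1/800$. For large $m$ we also have $\ell<m$ and $\sigma\le\gamma/100$. In this section, $\T^\ell=(\R/2\pi\mathbb Z)^\ell$ carries the uniform probability measure, and $\R^m$ carries the norm $|a|^2=\frac1m\sum_ia_i^2$.

\subsection{The coupling between hub and wells}

Let $e_j(x)=\sqrt2\cos x_j$. For signs $z_{ij}=\pm1$, define
\[
\kappa_i(x)=\frac1m\prod_{j=1}^\ell\big(1+\sqrt\gamma\,z_{ij}e_j(x)\big)>0,\qquad
\cK a=\sum_{i=1}^ma_i\kappa_i,\qquad \kappa=\cK1 .
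\]
The adjoint of $\cK\colon\R^m\to L^2(\T^\ell)$ satisfies $\cK^*1=1$. For independent uniform signs, $\cK\cK^*$ is an average of $m$ i.i.d.\ rank-one operators of norm $(1+\gamma)^\ell$. Its mean is
\[
\mathcal C=\sum_{S\subset\{1,\dots,\ell\}}\gamma^{|S|}\,e_S\otimes e_S,\qquad e_S=\prod_{j\in S}e_j .
\]
The mean squared Hilbert--Schmidt deviation is at most $(1+\gamma)^{2\ell}/m\le\sigma^2$. We fix signs with $\|\cK\cK^*-\mathcal C\|\le\sigma$. In particular, $\|\kappa-1\|\le\sigma$.

The limiting energy of the system will be
\[
Q(u,a)=\|\nabla u\|^2+\sum_i\int\kappa_i(u-a_i)^2
=\|\nabla u\|^2+\int\kappa u^2-2\langle\cK^*u,a\rangle+|a|^2 .
\]
Let $u$ be a unit vector in the span of $e_1,\dots,e_\ell$, and let $a$ be $\cK^*u$ minus its mean. This mean equals $\langle u,\kappa-1\rangle$, so $|a|^2\ge\gamma-\sigma-\sigma^2\ge\gamma/2$. Also $\|\nabla u\|=1$, and $\int u^4\le3$ implies $\int\kappa u^2\le2$. Hence
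\begin{equation}\label{eq:true}
Q\Big(\frac\gamma6u,a\Big)\le\frac{\gamma^2}{12}+\Big(1-\frac\gamma3\Big)|a|^2\le\Big(1-\frac\gamma6\Big)|a|^2 .
\end{equation}
The vectors $a$ obtained in this way span an $\ell$-dimensional space $\mathbb A$ of mean-zero vectors.

\subsection{The potential}

Take $m$ disjoint closed discs of equal radius in a flat two-dimensional torus $\mathbb Y$. Inside the $i$-th disc, let $D_i$ be the concentric closed disc whose radius is smaller by the factor $e^{-2\pi}$. Let $N_i$ be the remaining annulus, which has capacity one. Let $H$ be the complement of the large discs, and scale $\mathbb Y$ so that $H$ has area one.

For small $h>0$, define a weight on $\T^\ell\times\mathbb Y$ by
\[
W(x,y)=1\ \ (y\in H),\qquad W(x,y)=h^2\kappa_i(x)\ \ (y\in N_i),\qquad W(x,y)=1/h\ \ (y\in D_i).
\]
Let $\theta\colon\mathbb Y\to[0,1]$ be a smooth cutoff that equals one near the $2m$ boundary circles and whose support has area at most $h^4$. Then $W_h=(1-\theta)W+\theta/h$ is smooth, and $W\le W_h\le1/h$.

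Our system lives on the flat torus $\X=\T^\ell\times h\mathbb Y$. It has potential $-\log W_h$ and core sets $A_i=\T^\ell\times hD_i$. In the coordinates $(x,y)$, put
\[
\cE_h(f)=\int W_h\big(|\nabla_xf|^2+h^{-2}|\nabla_yf|^2\big)\,dx\,dy,\qquad
\cM_h(f)=\frac h{m|D_1|}\int W_hf^2\,dx\,dy .
\]
Then $\cE$ is proportional to $\cE_h$, and the Rayleigh quotient of the system is $\frac h{m|D_1|}\cE_h/\cM_h$. Below, constants in $O(\cdot)$ may depend on $m$ and $r$, but not on $h$, $f$ or $\xi$.

Let $a_i(f)$ be the mean of $f$ on the $i$-th core set, and let $u_f(x)$ be the mean of $f(x,\cdot)$ on $H$. The weight $h^{-2}W_h$ is bounded below uniformly in $h$. Poincar\'e's inequality therefore gives
\begin{equation}\label{eq:poincare}
\begin{gathered}
\|f-a_i(f)\|^2_{H^1(\T^\ell\times D_i)}+\int\|f(x,\cdot)-u_f(x)\|^2_{H^1(H)}\,dx\le O(h)\,\cE_h(f),\\
\int\|f(x,\cdot)\|^2_{H^1(\mathbb Y)}\,dx\le O(1)\big(\cE_h(f)+|a(f)|^2\big).
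\end{gathered}
\end{equation}
Since $H^1(\mathbb Y)\subset L^4(\mathbb Y)$, the integral of $f^2$ over $\T^\ell\times\operatorname{supp}\theta$ is at most $O(h^2)(\cE_h(f)+|a(f)|^2)$. It follows that
\begin{equation}\label{eq:mass}
0\le\cM_h(f)-|a(f)|^2\le O(h)\big(\cE_h(f)+|a(f)|^2\big).
\end{equation}

Given a smooth $u$ and a vector $a$, let $f$ equal $u(x)$ on $H$ and $a_i$ on $D_i$, and let it be harmonic in $y$ on the annuli. Then $\cE_h(f)\to Q(u,a)$ and $\cM_h(f)\to|a|^2$ as $h\to0$. These test functions give $\lambda_{m-1}=O(h)$. With~\eqref{eq:true}, and with rates and capacities normalized by $\cE_h$ and $\cM_h$, they also give
\begin{equation}\label{eq:upper}
\limsup_{h\to0}\lambda_\ell\le1-\frac\gamma6,\qquad
\limsup_{h\to0}\capa(a)\le\Big(1-\frac\gamma6\Big)|a|^2\quad(a\in\mathbb A).
\end{equation}

We check metastability in the original time units. Applying~\eqref{eq:mass} on the subspace $\{a(f)=0\}$ of codimension $m$ shows that $\lambda_m$ stays bounded away from zero. Since $\max W_h/\min W_h=O(h^{-3})$, comparison with the Laplacian of $\T^\ell\times\mathbb Y$ gives $Z(1)=O(h^{-3(\ell+2)/2})$. For $\tau=h^{-1/2}$ we thus obtain
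\[
Z(\tau)\le m+e^{-\lambda_m(\tau-1)}Z(1)\to m,\qquad \lambda_{m-1}\tau\to0 .
\]

\subsection{The rank obstruction}

\begin{lemma}\label{lem:rank}
Let $h\to0$ along a sequence. For each $h$, let $\xi\colon\X\to\R^r$ be smooth and let $f_1,\dots,f_\ell\in\V_\xi$. Assume that the $a(f_j)$ converge to orthonormal mean-zero vectors $a^j$. Then
\[
\liminf\sum_j\cE_h(f_j)\ge\ell\,(1-\gamma/12).
\]
\end{lemma}
\begin{proof}
We may assume that the energies are bounded. Write $u_j=u_{f_j}$ and $\beta^2=\sum_j\int_{\T^\ell\times H}|\nabla_xf_j|^2$.

The integral $\int_{N_i}|\nabla_yf_j|^2\,dy$ is at least the squared difference of the means of $f_j(x,\cdot)$ on the two boundary circles. By~\eqref{eq:poincare} and the trace theorem, these means are $u_j+o(1)$ and $a^j_i+o(1)$ in $L^2(\T^\ell)$, and the $u_j$ are bounded in $L^2$. Dropping the terms $\int\kappa u_j^2\ge0$, we get
\begin{equation}\label{eq:liminf}
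\sum_j\cE_h(f_j)\ge\beta^2+\ell-2\sum_j\langle\cK^*u_j,a^j\rangle-o(1).
\end{equation}
Write $u_j=\text{const}+\sum_lP_{jl}e_l+u_j'$, with $u_j'$ orthogonal to $1,e_1,\dots,e_\ell$. The constants do not contribute to~\eqref{eq:liminf}, because $\cK^*1=1$. For the remainders, $|\cK^*u_j'|^2\le(\gamma^2+\sigma)\|u_j'\|^2$ and $\sum_j\|u_j'\|^2\le\sum_j\|\nabla u_j\|^2\le\beta^2$.

The Jacobian of $f=(f_1,\dots,f_\ell)$ has rank at most $r$ almost everywhere. Indeed, this holds for smooth functions of $\xi$ and persists under strong $H^1$-limits. Integration by parts gives
\[
P=-\sqrt2\int_{\T^\ell\times H}D_xf\,\operatorname{diag}(\sin x_1,\dots,\sin x_\ell)\,dx\,dy .
\]
A matrix of rank at most $r$ has nuclear norm at most $\sqrt r$ times its Hilbert--Schmidt norm. So the nuclear norm of $P$ is at most $\sqrt{2r}\,\beta$. The matrix with entries $\langle\cK^*e_l,a^j\rangle$ has operator norm at most $\sqrt{\gamma+\sigma}$. Altogether,
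\[
\sum_j\langle\cK^*u_j,a^j\rangle\le\beta\,\Theta,\qquad
\Theta=\sqrt{2r(\gamma+\sigma)}+\sqrt{\ell(\gamma^2+\sigma)} .
\]
Finally, $\beta^2-2\beta\Theta\ge-\Theta^2$ and $\Theta^2\le4r(\gamma+\sigma)+2\ell(\gamma^2+\sigma)\le\ell\gamma/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Note that $(1+\gamma/20)(1-\gamma/6)<1-\gamma/12$.

Suppose that along a sequence $h\to0$ there are RCs with $\lambda^\xi_\ell\le(1+\gamma/20)\lambda_\ell$. Let $f_1,\dots,f_\ell$ be the first nonconstant effective eigenfunctions, orthonormal for $\cM_h$. Their energies are bounded. By~\eqref{eq:mass} and polarization, the $a(f_j)$ converge along a subsequence to orthonormal mean-zero vectors. Then~\eqref{eq:upper} contradicts Lemma~\ref{lem:rank}.

Suppose instead that along a sequence there are RCs with $\capa_\xi\le(1+\gamma/20)\capa$. Take an orthonormal basis $a^1,\dots,a^\ell$ of $\mathbb A$, and let $f_j$ attain $\capa_\xi(a^j)$. Again~\eqref{eq:upper} contradicts the lemma.

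So, for all small $h$, both ratios in the theorem exceed $1+\gamma/20$ for every $\xi$.
\end{proof}

\section{Conclusion and future work}
\label{sec:conclusion}

We have shown that the slow kinetics of a reversible diffusion on a closed manifold can be carried by a number of coordinates that is logarithmic in the trace of the transfer operator. Under the hypotheses of Corollary~\ref{cor:metastable}, the worst-case dimension is of order $\varepsilon^{-1}\log m$, for large $m$ and $m^{-1/4}\le\varepsilon\le c$. A low-dimensional transition manifold is thus not needed for an exponential saving over the eigenfunction coordinates.

Several questions remain open. We do not know whether the factor $\log m$ in Theorem~\ref{thm:cores} is optimal when $r$ is fixed, or whether five coordinates can be replaced by three. It is also open whether the construction of Algorithm~\ref{algo} can reach the optimal dimension. Finally, that algorithm takes exact committors as input. Its stability under the sampling errors of simulation bursts remains to be analyzed.

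\appendix
\section{Proofs of the rounding estimates}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rounding}]
(i) Let $\Phi^\sigma$ be the map~\eqref{eq:rounding} with denominator $\max\{\Omega,\sigma\}$. Its numerator is
\[
\sum_y\sum_{j\le k}\Big(1-\frac{\pi_{y,j}}{v_yT_{k+1}}\Big)_+\mathbf e_y .
\]
Here $1/T_{k+1}$ is a positive order statistic of finitely many linear functions of $v$. So $\Phi^\sigma(v)$ is Lipschitz on $\X$.

As in~\eqref{eq:crude}, its gradient is at most $Ck\,\Omega^{-1}\max_{l\le k+1}|S_l|$, uniformly in $\sigma$. By~\eqref{eq:density} and independence, this bound is square integrable jointly in $x$ and the Poisson points. On $\{\Omega>\sigma\}$ the two maps and their gradients agree. Letting $\sigma\to0$, dominated convergence proves (i).

(ii) Here $\E S_1=0$, $\E B_1=0$ and $g:=\nabla(b\cdot v)=\E[S_1B_1]$. Put $U_l=1-\omega_l$. By~\eqref{eq:gradient},
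\begin{align*}
\Omega\big(\nabla(b\cdot\Phi(v))-g\big)
={}&\sum_lU_l(S_lB_l-g)+(k-2\Omega)\,g-S_{k+1}\sum_lU_lB_l\\
&-\bar B\sum_lU_lS_l+\bar B\,S_{k+1}\sum_lU_l ,
\end{align*}
where the sums run over $l\le k$. Condition on the $\omega_l$. Then
\[
\E\Big|\sum_lU_lS_l\Big|^4\le3k^2\,\E|S_1|^4,\qquad
\E\bar B^4\le\E B_1^4,\qquad
\E\bar B^2\le\min\{1,\Omega^{-1}\}\,\E B_1^2 .
\]
Let $\mu=(\E|S_1|^4\,\E B_1^4)^{1/2}$. The conditional second moments of the five terms are at most $\mu$ times
\[
k,\qquad(k-2\Omega)^2,\qquad k,\qquad\sqrt3\,k,\qquad k^2\min\{1,\Omega^{-1}\},
\]
respectively. Divide by $\Omega^2$ and take the expectation. Since $\E(k-2\Omega)^2=k/3$, the event $\{\Omega\ge k/4\}$ contributes at most $C\mu/k$. By~\eqref{eq:density}, its complement contributes at most
\[
C\mu k^2\int_0^{k/4}\frac{z^{k-3}}{(k-1)!}\,dz\le C\mu\,(e/4)^k\le\frac{C\mu}k . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
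By the restricted isometry property~\cite[Theorem~5.2]{BDDW08}, with probability at least $1-1/(2m)$ a fixed multiple $J'$ of $J$ satisfies $\frac12|z|^2\le|J'z|^2\le\frac32|z|^2$ for all $z$ with at most six nonzero entries. This gives (i). It also shows that every linear function of $\Phi_1(v),\dots,\Phi_s(v)$ is a Lipschitz function of $\xi$.

Put $\eta=m^{-4}$, $u=a\cdot\chi$, $t=|v|_1$ and $w=v/t$. Since $0\le\chi_i-v_i\le2\sqrt{\eta\chi_i}$, we have $1\ge t\ge1-2m^{-3/2}\ge1/2$. Moreover,
\[
\frac{|\nabla v_i|^2}{v_i}=\mathbf 1_{\{\chi_i>\eta\}}\frac{|\nabla\chi_i|^2}{\chi_i}\le2F_i,
\qquad F_i:=\frac{|\nabla\chi_i|^2}{\chi_i+\eta},
\]
with the convention $0/0=0$. So Lemma~\ref{lem:rounding}(i) applies, and $\xi\in H^1$. On $A_i$, both $w$ and $\Phi_l(v)$ equal $\mathbf e_i$.

\emph{Step 1: the energy of one rounding.} By~\eqref{eq:crude} with $k=3$ and $\beta=u(x)$,
\begin{equation}\label{eq:twoterms}
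\E\,\cE\big(a\cdot\Phi_1(v)\big)\le C\sum_i\int F_i\,\big(\Var_\chi(a)+(a_i-u)^2\big).
\end{equation}
Define $\psi$ by $\psi(0)=0$ and $\psi'(z)=\log\frac{1+\eta}{z+\eta}$. Then $F_i=-\cL\psi(\chi_i)$ in $D$. Also $0\le\psi(z)\le z\psi'(0)$ and $\psi'(0)\le5\log m$. Lemma~\ref{lem:green} bounds the first part of~\eqref{eq:twoterms} by $C\log m\,\capa(a)$.

For the second part, let $g_i=(a_i-u)^2$. On $\partial A_i$, both $g_i$ and its gradient vanish. On $\partial A_j$ with $j\ne i$, the function $\psi(\chi_i)$ vanishes and $g_i=(a_i-a_j)^2$. The flux of $\chi_i$ into $A_j$ is $\gamma_{ij}=-\int\nabla\chi_i\cdot\nabla\chi_j$. Green's formula gives
\[
\int F_i\,g_i=\psi'(0)\sum_{j\ne i}\gamma_{ij}(a_i-a_j)^2-2\int\psi(\chi_i)|\nabla u|^2 .
\]
Since $\sum_{i\ne j}\gamma_{ij}(a_i-a_j)^2=2\capa(a)$, the second part obeys the same bound as the first.

The errors $e_l(a)=a\cdot(\Phi_l(v)-w)$ are independent and centered in $H^1$. We have shown that
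\[
\E\,\cE(e_l(a))\le\Lambda\capa(a),\qquad \Lambda=C\log m\ge1 .
\]

\emph{Step 2: the bias.} We have $u-a\cdot w=b/t$, where $b=\sum_i(\chi_i-v_i)(a_i-u)$. With $\mu_i=\min\{1,\sqrt{\eta/\chi_i}\}$,
\[
\nabla b=\sum_i\mu_i(a_i-u)\nabla\chi_i-(1-t)\nabla u,\qquad \nabla t=-\sum_i\mu_i\nabla\chi_i .
\]
Let $I'=\sum_i\mu_i^2|\nabla\chi_i|^2/\chi_i$. The Cauchy--Schwarz inequality gives $b^2\le\Var_\chi(a)$ and $|\nabla t|^2\le I'$. It also bounds the square of the sum in $\nabla b$ by $I'\Var_\chi(a)$. Hence
\[
|\nabla(b/t)|^2\le C\big(I'\Var_\chi(a)+m^{-3}|\nabla u|^2\big),\qquad
I'\le m^{-2}\sum_i\chi_i^{-3/2}|\nabla\chi_i|^2 .
\]
Apply Lemma~\ref{lem:green} with $\psi(z)=4\sqrt{z+\zeta}$ and let $\zeta\downarrow0$. This yields $\int I'\Var_\chi(a)\le8m^{-3/2}\capa(a)$. Therefore $\cE(u-a\cdot w)\le C\varepsilon\capa(a)$.

\emph{Step 3: all vectors $a$ at once.} Work on $\R^m$ modulo constants, with $\capa$ as the squared norm. For $n\ge1$, define the positive semidefinite quadratic form
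\[
N_n(a)=\min\Big\{\cE\Big(\sum_{l\le n}e_l(a^l)\Big)\ \Big|\ a^1+\dots+a^n=a\Big\},
\]
and identify it with its matrix. Clearly $N_{n+1}\preceq N_n$.

Put $\beta=\varepsilon/(2\Lambda)\le1/2$. Multiply a minimizer for $N_n(a)$ by $1-\beta$, and take $a^{n+1}=\beta a$. Let $\E_n$ denote the expectation given $\Phi_1,\dots,\Phi_n$. Since $e_{n+1}$ is centered,
\begin{equation}\label{eq:step}
\E_nN_{n+1}\preceq(1-\beta)^2N_n+\beta^2\Lambda\,\mathrm{Id}.
\end{equation}
Write $N_{n+1}=N_n^{1/2}\Theta N_n^{1/2}$ with $0\preceq\Theta\preceq\mathrm{Id}$. The function $F(z)=(z-\varepsilon/2)_+$ is convex and vanishes at zero. Jensen's inequality, applied to each eigenvector of $\Theta^{1/2}N_n\Theta^{1/2}$, gives the trace inequality of~\cite{BK90}:
\[
\tr F(N_{n+1})=\tr F\big(\Theta^{1/2}N_n\Theta^{1/2}\big)\le\tr\big(\Theta F(N_n)\big).
\]
If $z$ is a unit eigenvector of $N_n$ with eigenvalue above $\varepsilon/2=\beta\Lambda$, then~\eqref{eq:step} gives
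\[
\E_n\langle z,\Theta z\rangle\le(1-\beta)^2+\beta\le1-\beta/2 .
\]
Thus $\E\tr F(N_s)\le m\Lambda(1-\beta/2)^{s-1}$. By Markov's inequality, the choice of $s$, and $\varepsilon\ge1/m$, we have $N_s\preceq\varepsilon\,\mathrm{Id}$ with probability at least $1-1/(2m)$.

On this event, take minimizers $a^1,\dots,a^s$ for $N_s(a)$, with representatives that sum to $a$. The function
\[
f=\sum_la^l\cdot\Phi_l(v)=a\cdot w+\sum_le_l(a^l)
\]
equals $a_i$ on $A_i$, and Step~2 gives $\cE(f-u)\le C\varepsilon\capa(a)$. When (i) holds, $f$ is a Lipschitz function of $\xi$. Now~\eqref{eq:pythagoras} proves (ii).
\end{proof}

\end{document}
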